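# A quadratic number of constraints for characteristic imsets and essential graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Studený described by linear inequalities the vectors that consist of a characteristic imset and the code of a corresponding chain graph without flags. For $n$ variables his system has about $3\cdot 2^n$ non-trivial inequalities, and one Bayesian network structure can have many solutions.

We show that $O(n^2)$ linear constraints suffice, apart from the bounds $0\le \mathsf c(S)\le 1$, when $O(n^2)$ components are added. The solutions correspond one-to-one to *essential graphs*. The imset need not be declared integer, and it occurs in only $\binom n2$ equations, which is then the smallest possible number. The reason is that every characteristic imset is a quadratic threshold function. We also show that, with no added components and with every inequality counted, Studený's vectors are described by $2^n+n^{O(\log n)}$ inequalities. This is asymptotically optimal among rational systems.

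**Keywords:** Bayesian network structure; integer linear programming; characteristic imset; essential graph; LP relaxation; threshold function.

## 1 Introduction

A score equivalent and decomposable criterion for learning a *Bayesian network* (BN) structure is an affine function of the *characteristic imset* [12]. This is a zero-one vector $\mathsf c$ with one component for each set of at least two of the $n$ variables. Learning thus becomes an *integer linear programming* (ILP) problem once an *LP relaxation* is known, that is, a linear system whose lattice points are just the desired vectors.

Studený [19, Theorem 5.1] found such a system for the pairs $(\mathsf a,\mathsf c)$ in which $\mathsf a$ encodes the arrows of a chain graph without flags equivalent to an acyclic directed graph; see also the journal version with Haws [21]. It has $3\cdot2^n+O(n^4)$ inequalities, and all components are declared integer. The essential graph is selected by an additional optimization.

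Other relaxations for characteristic imsets, by Lindner [16] and by Studený and Haws [20], also have at least exponentially many non-trivial inequalities. Facets are studied in [10] and, for bounded in-degree, in [8]. The family-variable encoding [9, 13] allows programs with polynomially many constraints, but it represents individual directed graphs, and the imset is attached to it by one equation per set. The recent programs of Kook and Mogensen [15] also search over graphs and compute a representative of the equivalence class afterwards.

This paper improves Studený's theorem in two ways.

- With $O(n^2)$ added components, $O(n^2)$ constraints besides the bounds on $\mathsf c$ suffice, and only $O(n^2)$ components are declared integer. The solutions can be taken to be either Studený's graphs or exactly the essential graphs, each occurring once (Theorem 5.1).
- With no added components, $(1+o(1))\cdot2^n$ inequalities suffice in total (Theorem 6.1).

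Matching lower bounds are proved in § 7.

Auxiliary variables are known to give formulations of size polynomial in the *length* of the encoded vector, for any class of vectors in NP [14, Proposition 2]. This explains why the graphical part of our system can be small. For $\mathsf c$, whose length is $2^n-n-1$, it gives only an exponential bound. The new point is Lemma 5.1, which shows that $\mathsf c$ is a quadratic threshold function. An argument of Chow [7], extended to higher degree by Bruck [5], then shows that $\binom n2$ sums determine it.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge2$, and write $[m]=\{1,\dots,m\}$. The components of $\mathsf c$ are indexed by the sets $S\subseteq N$ with $|S|\ge2$, and sums of such components run over these sets only. A *constraint* is a linear inequality or equation.

### 2.1 Graphical concepts

In a *hybrid graph* $H$, two nodes are joined by at most one edge, which is an *arrow* $i\to j$ or a *line* $i-j$. The *parents* of $j$ form the set $pa_H(j)=\{i: i\to j\}$, and its *neighbours* form the set $ne_H(j)=\{i: i-j\}$. The subgraph induced by $S$ is $H_S$. *Components* are taken with respect to lines, and a set is *complete* if its nodes are pairwise joined by lines.

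A cycle is *semi-directed* if it contains an arrow and all its arrows point the same way round. A *chain graph* has no such cycle, and a *3-acyclic* graph has none of length three. A *flag* is an induced subgraph $i\to j-k$, and an *immorality* is an induced subgraph $i\to k\leftarrow j$. The definitions give at once:

$$\text{in a 3-acyclic graph without flags, nodes of one component have the same parents.}\tag{1}$$

Two chain graphs without flags are *equivalent* if they have the same adjacencies and immoralities. BN structures correspond to equivalence classes of acyclic directed graphs.

We call a chain graph without flags *admissible* if it is equivalent to an acyclic directed graph. This holds iff its components induce chordal graphs [18, Lemma 3]. A *bad cycle* is a chordless cycle of length at least four that is either directed or undirected. A 3-acyclic graph without flags is admissible iff it has no bad cycle [19, proof of Lemma 5.3].

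### 2.2 Essential graph

The *essential graph* of an equivalence class of acyclic directed graphs keeps the arrows common to all its members and has lines in place of the other edges.

**Lemma 2.1** ([1, Theorem 4.1]) *A hybrid graph is an essential graph iff it is admissible and each arrow $i\to j$ satisfies at least one of the following conditions:*

- *(α) some parent of $i$ is not adjacent to $j$;*
- *(β) some parent $k\neq i$ of $j$ is not adjacent to $i$;*
- *(γ) $i\to k\to j$ for some $k$;*
- *(δ) two non-adjacent neighbours of $i$ are parents of $j$.*

### 2.3 Characteristic imset

Let $G$ be an acyclic directed graph. A node $j\in S$ is the *top* of $S$ if $S\setminus\{j\}\subseteq pa_G(j)$. A set has at most one top. The *characteristic imset* has $\mathsf c_G(S)=1$ if $S$ has a top, and $\mathsf c_G(S)=0$ otherwise.

For a hybrid graph $H$, a *super-terminal component* of $H_S$ is a non-empty complete set $K\subseteq S$ such that $i\to k$ for all $i\in S\setminus K$ and $k\in K$. There is at most one. The *code* of $H$ is the zero-one vector $(\mathsf a_H,\mathsf c_H)$, where $\mathsf a_H$ indicates the arrows and $\mathsf c_H(S)=1$ iff $H_S$ has a super-terminal component. The code determines $H$.

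**Lemma 2.2** ([19, Lemmas 2.2 and 4.1(b), Theorem 5.1])

(i) *If an admissible graph $H$ is equivalent to an acyclic directed graph $G$, then $\mathsf c_H=\mathsf c_G$.*

(ii) *If $H$ is 3-acyclic, $|S|\ge3$ and $\mathsf c_H(S)=0$, then $\mathsf c_H(S\setminus\{i\})=1$ for at most two nodes $i\in S$.*

(iii) *The lattice points of the system in [19, § 3.2] are exactly the codes of admissible graphs.*

We need only the following feature of that system. Each of its inequalities belongs to a set $S$, involves only components indexed within $S$, and does not depend on $N$. The number of inequalities belonging to one set is bounded by a constant.

## 3 What is to be described?

We extend the code of an admissible graph by one distinguished order of its nodes. The order certifies admissibility, and it makes the sums $\sum_{S\supseteq\{i,j\}}\mathsf c_H(S)$ easy to compute.

### 3.1 The extended code

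**Definition 3.1** The *canonical order* of a hybrid graph $H$ is built node by node. If $A$ is the set of nodes already placed, the *priority* of a node $j$ is
$$|ne_H(j)\cap A|-n\cdot|pa_H(j)\setminus A|.$$
The next node is the unplaced node of highest priority, with ties resolved in favour of the smallest label. Directing all edges along this order gives the *canonical orientation* of $H$.

For each ordered pair of distinct nodes we use three components, with the following intended meaning:

- $\mathsf a_{ij}=1$ iff $i\to j$;
- $\mathsf y_{ij}=1$ iff $i$ precedes $j$;
- $\mathsf l_{ij}=1$ iff $i-j$ and $i$ precedes $j$.

Diagonal entries are zero by convention. We abbreviate $\mathsf x_{ij}=\mathsf a_{ij}+\mathsf l_{ij}$ and $\mathsf b_{ij}=\mathsf l_{ij}+\mathsf l_{ji}$. For $i,j\in N$, the *derived quantities* are

$$\begin{aligned}
q_j&=\prod_k(1+\mathsf x_{kj}), & r_{ij}&=\mathsf x_{ij}\,q_j,\\
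P_{ij}&=\sum_k\mathsf a_{ki}(1-\mathsf a_{kj}), & Q_{ij}&=\sum_k(1-\mathsf x_{ki})\,\mathsf a_{kj},\\
U_{ij}&=\sum_k\mathsf l_{ik}\,\mathsf l_{jk}, & Z_{ij}&=\sum_k\mathsf x_{ik}\,r_{jk},\\
W_{ij}&=\sum_k\mathsf y_{ki}(\mathsf b_{kj}+n\,\mathsf a_{kj}),\qquad & h_{ij}&=W_{ij}-n\sum_k\mathsf a_{kj}.
\end{aligned}\tag{2}$$

They are expressed linearly in § 3.3.

### 3.2 Which constraints are used?

We impose the *bounds* $0\le\mathsf c(S)\le1$ and, for all distinct $i,j\in N$, four groups of constraints.

The *order constraints* follow the idea of [17]:

**(o.1)** $\quad\mathsf a_{ij}\ge0,\quad \mathsf l_{ij}\ge0,\quad \mathsf x_{ij}\le\mathsf y_{ij},\quad \mathsf y_{ij}+\mathsf y_{ji}=1$,

**(o.2)** $\quad 1+\sum_k\mathsf y_{ki}\le\sum_k\mathsf y_{kj}+n\,\mathsf y_{ji}$.

The *graph inequalities* make the graph admissible and the order canonical. Here $\delta(j<i)$ is 1 if $j<i$ and 0 otherwise.

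**(g.1)** $\quad P_{ij}\le n\,(1-\mathsf b_{ij})$,

**(g.2)** $\quad U_{ij}\le n\,\mathsf b_{ij}$,

**(g.3)** $\quad h_{ij}+\delta(j<i)\le h_{ii}+n\,\mathsf y_{ji}$.

The *moment equations*, one for each unordered pair, link the graph to $\mathsf c$:

**(m.1)** $\quad 4\sum_{S\supseteq\{i,j\}}\mathsf c(S)=2r_{ij}+2r_{ji}+Z_{ij}$.

The *protection inequalities* single out the essential graphs:

**(p.1)** $\quad 2\,\mathsf a_{ij}\le P_{ij}+Q_{ij}$.

### 3.3 Arithmetic constraints

We use the standard *product rule* [11]. If $\xi\in\{0,1\}$ and $0\le\eta\le M$, then $z=\xi\eta$ is the only solution of
$$0\le z\le M\xi,\qquad 0\le\eta-z\le M(1-\xi).\tag{3}$$

Put $q_{j,0}=1$ and $q_{j,k}=q_{j,k-1}+\mathsf x_{kj}\,q_{j,k-1}$, so that $q_j=q_{j,n}$. Then $2n^2$ uses of (3) with $M=2^n$ express all $q_j$ and $r_{ij}$.

Suppose that $\mathsf a,\mathsf l,\mathsf y$ are integer and satisfy (o.1). Each of the matrices $P,Q,U,W,Z$ then has the form $R_{ij}=\sum_k\xi_{ik}\eta_{jk}$. Here $\xi_{ik}\in\{0,1\}$ and $\eta_{jk}\in\{0,\dots,2^n\}$ are affine in the components introduced so far. We express $R$ in one of two ways.

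- The *plain version* applies (3) to each product $\xi_{ik}\eta_{jk}$.
- The *packed version* uses Kronecker substitution with base $B=4^n$. It applies (3), with $M=B^n$, to the $n^2$ products $z_{ik}=\xi_{ik}\cdot\sum_jB^{j-1}\eta_{jk}$. It then introduces integer components $R_{ij}$ with
$$0\le R_{ij}\le B-1,\qquad \sum_jB^{j-1}R_{ij}=\sum_kz_{ik}\quad(i\in N).\tag{4}$$

The right-hand side of the equation in (4) equals $\sum_jB^{j-1}\sum_k\xi_{ik}\eta_{jk}$. Each inner sum is an integer between $0$ and $n2^n<B$. Since expansions in base $B$ are unique, (4) forces the intended values of $R_{ij}$.

Thus, in both versions, the arithmetic constraints have exactly one solution for the given $\mathsf a,\mathsf l,\mathsf y$. It is integer and gives the values (2).

**Definition 3.2** A *solution* is a real vector that satisfies the bounds, (o.1)–(o.2), (g.1)–(g.3), (m.1) and the arithmetic constraints, and in which $\mathsf a,\mathsf l,\mathsf y$ are integer. In the packed version the components $R_{ij}$ must also be integer. Integrality of $\mathsf c$ is not required.

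The packed version has $O(n^2)$ constraints besides the bounds on $\mathsf c$, and $O(n^2)$ components besides $\mathsf c$. Its coefficients are integers with $O(n^2)$ bits. In the plain version both counts are $O(n^3)$, and the coefficients have $O(n)$ bits.

## 4 Necessity of the constraints

### 4.1 Auxiliary observations

Call a total order *compatible* with a hybrid graph if all arrows point forward and the earlier neighbours of each node form a complete set.

**Lemma 4.1**

(a) *Suppose that nodes joined by a line in $H$ have the same parents, and that $H$ has a compatible order. Then $H$ is admissible and is equivalent to the graph $G$ obtained by directing its edges along that order.*

(b) *The canonical order of an admissible graph is compatible with it.*

**Proof:** (a) The parent set is constant on each component, so $H$ has no flag. Suppose that a semi-directed cycle has the arrows $u_1\to v_1,\dots,u_p\to v_p$ in this cyclic order, and put $u_{p+1}=u_1$. The nodes $v_t$ and $u_{t+1}$ lie in one component, so $u_t\in pa_H(u_{t+1})$ for all $t$. This is impossible, because arrows point forward. Hence $H$ is a chain graph.

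Every immorality of $H$ is one of $G$. Conversely, let $i\to k\leftarrow j$ be an immorality of $G$. By compatibility, its edges are not both lines in $H$. If exactly one were a line, $H$ would have a flag. So it is an immorality of $H$.

(b) In a chain graph, some unplaced node has no unplaced parent, and its priority is non-negative. A node with an unplaced parent has negative priority. Therefore each node is placed after all its parents.

When a node $i$ is chosen, (1) shows that no node of its component has an unplaced parent. So $i$ has the largest number of placed neighbours among the unplaced nodes of that component. On each component the order is therefore a maximum cardinality search. In such a search of a chordal graph, the earlier neighbours of every node form a complete set [22]. □

The next lemma restates Lemma 2.1 in a form that can be tested by counting. It is close to Chickering's rule for compelled arrows [6] and to the legal merging of components in [18].

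**Lemma 4.2** *Let $H$ be admissible, with canonical orientation $G$. Then $H$ is an essential graph iff no arrow $i\to j$ of $H$ satisfies*
$$pa_H(i)\subseteq pa_H(j)\subseteq pa_G(i)\cup\{i\}.\tag{5}$$

**Proof:** Let an arrow satisfy (5). The first inclusion excludes (α), and the second excludes (β) and (γ). It also excludes (δ), because the two nodes would be earlier neighbours of $i$ and hence adjacent. So $H$ is not essential.

Conversely, let $i\to j$ satisfy none of (α)–(δ). Each parent of $i$ is adjacent to $j$, and by 3-acyclicity it is a parent of $j$. Put $K=pa_H(j)\setminus pa_H(i)$, so that $i\in K$. As (β) and (γ) fail, the other nodes of $K$ are neighbours of $i$. As (δ) fails, they are pairwise adjacent. They lie in one component, so $K$ is complete.

Let $i^*$ be the last node of $K$ in the canonical order. Then $i^*\to j$, and (1) gives
$$pa_H(i^*)=pa_H(i)\subseteq pa_H(j)=pa_H(i)\cup K\subseteq pa_G(i^*)\cup\{i^*\}.$$
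Thus the arrow $i^*\to j$ satisfies (5). □

**Lemma 4.3** *If $\mathsf x$ indicates the arrows of an acyclic directed graph $G$, then $\mathsf c_G$ satisfies (m.1).*

**Proof:** We have $q_k=2^{|pa_G(k)|}$. Count the sets $S\supseteq\{i,j\}$ according to their top. There are $\mathsf x_{ij}q_j/2$ with top $j$ and $\mathsf x_{ji}q_i/2$ with top $i$. For each $k\notin\{i,j\}$ there are $\mathsf x_{ik}\mathsf x_{jk}q_k/4$ with top $k$. □

### 4.2 Necessity proof

**Lemma 4.4** *Let $H$ be admissible. Let $\mathsf a,\mathsf l,\mathsf y$ encode $H$ with its canonical order, and put $\mathsf c=\mathsf c_H$. These values extend uniquely to a solution, which is a lattice point. It satisfies (p.1) iff $H$ is an essential graph.*

**Proof:** Let $G$ be the canonical orientation. By Lemma 4.1(b), (o.1) holds and $\mathsf x$ encodes $G$. By § 3.3, the remaining components are uniquely determined and integer. The bounds are clear, and we check the other constraints in turn.

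(o.2) The sum $\sum_k\mathsf y_{ki}$ counts the predecessors of $i$. It increases along the order and lies between $0$ and $n-1$.

(g.1) We have $P_{ij}=|pa_H(i)\setminus pa_H(j)|\le n$. By (1), this vanishes if $i-j$.

(g.2) The number $U_{ij}\le n$ counts the nodes that have both $i$ and $j$ as earlier neighbours. By compatibility, it vanishes unless $i-j$.

(g.3) The number $h_{ij}$ is the priority of $j$ when the placed nodes are the predecessors of $i$. If $i$ precedes $j$, the inequality is the selection rule of Definition 3.1. Otherwise it follows from $h_{ij}\le n-1$ and $h_{ii}\ge0$.

(m.1) Lemmas 4.1(a) and 2.2(i) give $\mathsf c_H=\mathsf c_G$, and Lemma 4.3 applies.

(p.1) This is trivial if $\mathsf a_{ij}=0$. If $i\to j$, then $Q_{ij}=|pa_H(j)\setminus pa_G(i)|$ counts the node $i$ itself. The inequality therefore fails iff $P_{ij}=0$ and $Q_{ij}=1$, which is (5). Now apply Lemma 4.2. □

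## 5 Sufficiency of the constraints

### 5.1 Auxiliary lemmas

**Lemma 5.1** *For every acyclic directed graph $G$ there are weights $w_{ij}$ on the unordered pairs of nodes such that, for $|S|\ge2$, the sum*
$$w(S)=\sum_{\{i,j\}\subseteq S}w_{ij}$$
*is positive if $\mathsf c_G(S)=1$ and negative if $\mathsf c_G(S)=0$.*

**Proof:** Relabel the nodes so that $i\to j$ implies $i<j$. For $i<j$ put
$$w_{ij}=\begin{cases}n^{3j}&\text{if } i\to j,\\ -n^{3j+1}&\text{otherwise.}\end{cases}$$

Let $j$ be the largest node of $S$. It is the only possible top. If $\mathsf c_G(S)=1$, the pairs in $S$ that contain $j$ contribute at least $n^{3j}$. If $\mathsf c_G(S)=0$, at least one of them has negative weight and at most $n-2$ have positive weight, so they contribute at most $-2n^{3j}$.

There are fewer than $n^2$ other pairs in $S$, each with weight at most $n^{3j-2}$ in absolute value. They cannot change the sign. □

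The next step is Chow's argument [7, 5].

**Lemma 5.2** *Let $G$ be an acyclic directed graph. Let $\mathsf c$ be a real vector with $0\le\mathsf c(S)\le1$ for all $S$, and suppose that*
$$\sum_{S\supseteq\{i,j\}}\mathsf c(S)=\sum_{S\supseteq\{i,j\}}\mathsf c_G(S)\qquad\text{for all } i\neq j.$$
*Then $\mathsf c=\mathsf c_G$.*

**Proof:** Multiply the equation for $\{i,j\}$ by the weight $w_{ij}$ from Lemma 5.1 and sum over all pairs. This gives
$$\sum_Sw(S)\cdot\bigl(\mathsf c_G(S)-\mathsf c(S)\bigr)=0.$$
By the signs of $w(S)$ and the bounds on $\mathsf c$, every term is non-negative. So every term vanishes, and $w(S)\ne0$ gives the claim. □

### 5.2 Sufficiency proof

**Lemma 5.3** *Every solution is one of those described in Lemma 4.4.*

**Proof:** By (o.1), the vectors $\mathsf a,\mathsf l,\mathsf y,\mathsf x$ are zero-one and $\mathsf y$ encodes a tournament. By (o.2), the in-degree strictly increases along each arrow of this tournament, so $\mathsf y$ encodes a total order.

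Since $\mathsf x\le\mathsf y$, there is a hybrid graph $H$ with arrows given by $\mathsf a$ and lines given by $\mathsf b$. Its arrows point forward, and $\mathsf x$ encodes its orientation $G$ along the order. By § 3.3, the derived quantities have the values (2).

By (g.1) for $(i,j)$ and $(j,i)$, nodes joined by a line have the same parents. By (g.2), the order is compatible. Lemma 4.1(a) shows that $H$ is admissible and equivalent to $G$.

By (g.3), once the predecessors of $i$ are placed, no later node has higher priority than $i$, and every later node with a smaller label has strictly lower priority. Thus the order is the canonical one.

Finally, (m.1) and Lemma 4.3 show that Lemma 5.2 applies. Hence $\mathsf c=\mathsf c_G=\mathsf c_H$. □

A graph is determined by its code. Lemmas 4.4 and 5.3, with the counts in § 3.3, therefore give the main result.

**Theorem 5.1** *The packed system of § 3 has $O(n^2)$ constraints besides the bounds $0\le\mathsf c(S)\le1$, and $O(n^2)$ components besides $\mathsf c$. Exactly $\binom n2$ of these constraints involve $\mathsf c$. For this system, and also for the plain one, the following hold.*

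(i) *Every solution is a lattice point, although $\mathsf c$ is not required to be integer.*

(ii) *Projection to $(\mathsf a,\mathsf c)$ is a bijection from the solutions onto the codes of chain graphs without flags equivalent to acyclic directed graphs.*

(iii) *The solutions satisfying the $n(n-1)$ inequalities (p.1) correspond exactly to the essential graphs. Thus each BN structure has exactly one such solution.*

## 6 Modification without added components

We now keep the components $(\mathsf a,\mathsf c)$ and count every inequality. The system of [19] has three inequalities for each large set $S$: a lower estimate of $\mathsf c(S)$, an upper estimate, and an inequality against a bad cycle on $S$. We use one, which estimates $\mathsf c(S)$ from below for even $|S|$ and from above for odd $|S|$. All errors then add up in an alternating sum, which is small for every characteristic imset.

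Put $L=\max\{9,\lceil\log_2n\rceil+2\}$. For a set $S$ write
$$s=|S|,\qquad \sigma_k=\sum_{T\subseteq S,\ |T|=k}\mathsf c(T),\qquad V=\sigma_2-\sigma_3-s+1.$$
The inequality $V\le0$ is Lindner's acyclicity inequality [16], [19, § 5.3]. The *reduced system* consists of

**(r.0)** the inequalities of [19, § 3.2] that belong to sets of at most $L$ nodes,

**(r.1)** for even $s>L$: $\quad s^3\bigl[(s-3)\,\sigma_{s-2}-2\sigma_3\bigr]+V\le s^6\,\mathsf c(S)$,

**(r.2)** for odd $s>L$: $\quad s^3\binom{s-1}2\mathsf c(S)+V\le s^3\sigma_{s-2}$,

**(r.3)** for $m\in N$: $\quad\Phi_m(\mathsf c):=\sum_{S\subseteq[m]}(-2)^{|S|-2}\,\mathsf c(S)\le m$.

### 6.1 Necessity

**Lemma 6.1** *The code of an admissible graph satisfies the reduced system, and also $\Phi_m(\mathsf c)\ge0$.*

**Proof:** Lemma 2.2(iii) gives (r.0). Write $\mathsf c=\mathsf c_G$ with $G$ acyclic directed. Fix $S$ and put $d_j=|pa_G(j)\cap S|$. Counting sets by their top gives $\sigma_k=\sum_{j\in S}\binom{d_j}{k-1}$. Since $d-\binom d2\le1$ for all $d$, and some $d_j$ is zero, we have $V\le0$.

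If $\mathsf c(S)=1$, then (r.1) follows from $\sigma_{s-2}\le\binom s2$. Moreover some $d_j$ equals $s-1$, so $\sigma_{s-2}\ge\binom{s-1}2$, which gives (r.2).

If $\mathsf c(S)=0$, then (r.2) is clear, and all $d_j\le s-2$. For $d\le s-2$ we have
$$(s-3)\binom d{s-3}\le2\binom d2,$$
as one checks for $d=s-3$ and $d=s-2$; for smaller $d$ the left-hand side is zero. Summing over $j$ gives (r.1).

For $S=[m]$, counting by tops gives
$$\Phi_m(\mathsf c)=\sum_{j\le m}\ \sum_{k\ge1}\binom{d_j}k(-2)^{k-1}=\sum_{j\le m}\frac{1-(-1)^{d_j}}2,$$
which lies between $0$ and $m$. □

### 6.2 Sufficiency

**Lemma 6.2** *Let $H$ be 3-acyclic and without flags, and let $m\ge2$. If $H_{[m-1]}$ is admissible, then $\Phi_m(\mathsf c_H)\ge-(m-1)$.*

**Proof:** We may assume that $H$ has the node set $[m]$. Let $G$ be the canonical orientation of $H_{[m-1]}$. For non-empty $T\subseteq[m-1]$, the graph $H_T$ has a super-terminal component iff $T$ has a top in $G$. The top then lies in that component, because $G$ keeps the arrows of $H_{[m-1]}$.

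By Lemma 6.1, the sets avoiding $m$ contribute a non-negative amount to $\Phi_m(\mathsf c_H)$. A set $T\cup\{m\}$ with super-terminal component $K$ contributes $(-2)^{|T|-1}$. There are two kinds of such sets.

*Sets with $m\notin K$.* By (1), these are the sets for which $T$ has a top $j$ with $m\to j$ in $H$. For a fixed child $j$ of $m$, they contribute
$$\sum_{A\subseteq pa_G(j)}(-2)^{|A|}=(-1)^{|pa_G(j)|}\ge-1.$$

*Sets with $m\in K$.* Put $Y=ne_H(m)$. By (1), these are the sets with $T=A\cup C\ne\emptyset$, where $A\subseteq pa_H(m)$ and $C\subseteq Y$ is complete, possibly empty. By 3-acyclicity $H_Y$ has no arrows, so a non-empty subset of $Y$ is complete iff it has a top. Hence
$$\sum_C(-2)^{|C|}=1-2\gamma,\qquad\text{where }\gamma=\sum_{j\in Y}(-1)^{|pa_G(j)\cap Y|}.$$
With $\varepsilon=(-1)^{|pa_H(m)|}$, the total contribution of this kind is
$$-\tfrac12\bigl[\varepsilon(1-2\gamma)-1\bigr]=\tfrac12(1-\varepsilon)+\varepsilon\gamma\ge-|Y|.$$

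The node $m$ has at most $m-1$ children and neighbours together, which proves the bound. □

**Theorem 6.1** *The reduced system has at most $2^n+n^{O(\log n)}$ inequalities. Its lattice points are exactly the codes of chain graphs without flags equivalent to acyclic directed graphs.*

**Proof:** The group (r.0) has $O(n^L)$ inequalities, and the other groups have at most $2^n+n$ together. Necessity is Lemma 6.1.

Let $(\mathsf a,\mathsf c)$ be a lattice point of the system. Apply Lemma 2.2(iii) on every set of at most $L$ nodes. The resulting graphs are read off from $\mathsf a$ and the values of $\mathsf c$ on pairs, so they are induced subgraphs of one hybrid graph $H$. This graph is 3-acyclic, has no flag, and has no bad cycle of length at most $L$. Put
$$e(S)=(-1)^{|S|}\bigl(\mathsf c(S)-\mathsf c_H(S)\bigr).$$
Then $e(S)=0$ for $|S|\le L$.

*Step 1: $e(S)\ge0$ for all $S$, and $e(S)\ge1$ if $H_S$ is a bad cycle.*

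We use induction on $s=|S|>L$, so $s\ge10$. Since $\mathsf c=\mathsf c_H$ on pairs and triples, we have $0\le\sigma_3\le\binom s3$ and $|V|<s^3$. Let $\tau$ be the number of sets $T\subseteq S$ with $|T|=s-2$ and $\mathsf c_H(T)=1$. We record three facts.

- If $\mathsf c_H(S)=1$, then $\tau\ge\binom{s-1}2$. Indeed, every $T$ containing a fixed node of the super-terminal component is counted.
- If $\mathsf c_H(S)=0$, then $\tau\le2s-3$. Indeed, apply Lemma 2.2(ii) to $S$, and then to its subsets of size $s-1$ on which $\mathsf c_H$ vanishes. Each $T$ lies in two subsets of size $s-1$, so $2\tau\le2(s-1)+2(s-2)$.
- If $H_S$ is a bad cycle, then $\mathsf c_H$ vanishes on all subsets of $S$ with at least three nodes. So $\mathsf c_H(S)=\tau=\sigma_3=0$ and $V=1$.

Let $s$ be even. By induction, $\sigma_{s-2}\ge\tau\ge0$. The left-hand side of (r.1) therefore exceeds $-s^6$, so $\mathsf c(S)\ge0$. If $\mathsf c_H(S)=1$, the bracket in (r.1) is at least
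$$(s-3)\binom{s-1}2-2\binom s3=\binom{s-1}2\Bigl(\frac s3-3\Bigr)\ge1.$$
The left-hand side is then positive, and it is also positive for a bad cycle. In both cases $\mathsf c(S)\ge1$, as required.

Let $s$ be odd. By induction, $\sigma_{s-2}\le\tau$, so (r.2) gives
$$\binom{s-1}2\mathsf c(S)\le\tau-\frac V{s^3}<\tau+1.$$
Since $\tau+1\le\binom s2+1\le2\binom{s-1}2$, we get $\mathsf c(S)\le1$. If $\mathsf c_H(S)=0$, then $\tau+1\le2s-2\le\binom{s-1}2$, so $\mathsf c(S)\le0$. For a bad cycle, $\tau-V/s^3<0$, so $\mathsf c(S)\le-1$. This completes Step 1.

*Step 2: for each $m$, the graph $H_{[m]}$ is admissible and $e$ vanishes on the subsets of $[m]$.*

This is trivial for $m=1$. Assume it for $m-1$. By (r.3) and Lemma 6.2,
$$\sum_{S\subseteq[m]}2^{|S|-2}\,e(S)=\Phi_m(\mathsf c)-\Phi_m(\mathsf c_H)\le2m-1<2^{L-1}.$$
All terms on the left are non-negative. A non-zero term has $|S|>L$ and is therefore at least $2^{L-1}$. So all terms vanish. By Step 1, $H_{[m]}$ has no bad cycle, and hence it is admissible.

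For $m=n$ we conclude that $H$ is admissible and $(\mathsf a,\mathsf c)=(\mathsf a_H,\mathsf c_H)$. □

## 7 Complexity considerations

### 7.1 Lower bounds

By a *description* we mean a finite system of constraints in $\mathsf c$ and any further components, some of them declared integer, such that the $\mathsf c$-parts of its solutions are exactly the characteristic imsets.

**Theorem 7.1**

(i) *Let $0\le t\le n-2$. If a description declares fewer than $2^t$ components of $\mathsf c$ integer, then at least $\binom{n-t}2$ of its constraints, other than the bounds $0\le\mathsf c(S)\le1$, involve $\mathsf c$.*

(ii) *A description with rational coefficients has at least $2^n-n-1$ constraints, bounds included.*

(iii) *Let $n\ge8$. Suppose that a system of inequalities in $(\mathsf a,\mathsf c)$ alone holds for the codes of all essential graphs, and that all its zero-one solutions are codes of admissible graphs. Then it has at least $\binom n{\lfloor n/2\rfloor}$ inequalities.*

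**Proof:** (i) Fix $D\subseteq N$ with $|D|=t$. For $A\subseteq D$, let $\Lambda_A$ consist of the sets $A\cup\{i,j\}$ with distinct $i,j\in N\setminus D$. These $2^t$ classes are disjoint, so for some $A$ no component indexed by $\Lambda_A$ is declared integer.

Suppose that fewer than $|\Lambda_A|=\binom{n-t}2$ constraints other than the bounds involve $\mathsf c$. Then some non-zero vector $v$ supported on $\Lambda_A$ is annihilated by the $\mathsf c$-parts of all of them. Let $G$ have all arrows from $A$ to $N\setminus D$, together with the arrows $i\to j$ for those $i<j$ in $N\setminus D$ with $v(A\cup\{i,j\})<0$.

On $\Lambda_A$, the imset $\mathsf c_G$ equals 1 where $v<0$ and 0 elsewhere. Take a solution with $\mathsf c$-part $\mathsf c_G$ and add $\varepsilon v$ to that part. For small $\varepsilon>0$ the result is a solution whose $\mathsf c$-part is not integer, a contradiction.

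(ii) Otherwise some non-zero integer vector $v$ is annihilated by the $\mathsf c$-parts of all constraints. Adding $2v$ to the $\mathsf c$-part of a solution gives a solution whose $\mathsf c$-part is not zero-one.

(iii) We use the hiding-set method, which Kaibel and Weltge [14] applied to forests. For an edge set $E$, let $\chi(E)$ be the vector with $\mathsf a=0$ and with $\mathsf c$ the indicator of $E$. If $E$ is a forest, then $\chi(E)$ is the code of an essential graph.

For each $S$ of size $\lfloor n/2\rfloor$, choose a cycle $E_S$ with node set $S$. The vector $\chi(E_S)$ violates some inequality of the system. For two such sets $S\neq T$, choose $f\in E_S$ with an end outside $T$ and $g\in E_T$ with an end outside $S$. Exchanging $f$ and $g$ gives two forests $F,F'$ with
$$\chi(E_S)+\chi(E_T)=\chi(F)+\chi(F').$$
So no inequality of the system is violated by both $\chi(E_S)$ and $\chi(E_T)$. □

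Part (i) with $t=0$ shows that the number $\binom n2$ in Theorem 5.1 is exactly optimal when $\mathsf c$ is not declared integer. It remains asymptotically optimal if $2^{o(n)}$ components of $\mathsf c$ may be declared integer. Part (ii) shows that Theorem 6.1 has the best leading term among rational systems. Part (iii) shows that Theorem 5.1 needs its added components.

**Remark** Rationality matters in (ii), as it does for the simplex [2, 3]. Let $\theta_i$ be the square root of the $i$-th prime. In § 3.2, declare $\mathsf c$ integer, and replace (m.1) and all bounds on $\mathsf c$ by the single equation
$$\sum_S\mathsf c(S)\prod_{i\in S}\theta_i=\sum_j\theta_j\Bigl(\prod_k(1+\theta_k\mathsf x_{kj})-1\Bigr).$$
The right-hand side is linearized like $q_j$, by $n^2$ uses of (3) with real auxiliary components and $M=\prod_k(1+\theta_k)$. Counting by tops shows that $\mathsf c_G$ satisfies the equation. No other integer vector does, because square roots of distinct square-free integers are linearly independent over the rationals [4]. So, with real coefficients, the essential graphs have a mixed-integer description with $O(n^2)$ constraints in total.

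### 7.2 Pruning and summary of the procedure

Pruning [19, § 7.2] yields a class $\mathcal T$ of sets outside which every optimal imset vanishes. Learning then takes three steps.

1. Substitute $\mathsf c(S)=0$ for $S\notin\mathcal T$ in the system of § 3, including (p.1).
2. Maximize the criterion, as an affine function of $\mathsf c$, over the solutions.
3. Read the arrows of the optimal essential graph from $\mathsf a$ and its lines from $\mathsf b$.

If $|\mathcal T|$ is polynomial in $n$, the whole program has polynomial size. Neither constraint generation nor a second ILP problem is needed. If the sets in $\mathcal T$ have at most $t$ elements, then $q_j\le2^{t-1}$, so the plain version works with $M=\max\{n,2^{t-1}\}$.

These results concern the size and exactness of the formulations. No claim is made about running times or about the tightness of the continuous relaxations. The inequalities of [19] and the facets from [10] hold for all our solutions and can be added as cutting planes.
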